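# A SHORT CONVERGENCE PROOF FOR THE SCALING SUPERGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sturm and Zhang proposed a scaling supergradient method for the dual of a convex min-max problem. They proved that, with an exact oracle and vanishing, nonsummable step lengths, the upper limit of the barrier function along the iterates equals its maximum. We derive this theorem from one elementary inequality for the Bregman distance of the logarithmic barrier. The proof does not need the iterates to stay away from the boundary. It therefore also covers a zero barrier parameter, a case that they left open.

## 1. Introduction

The subject of this note is the min-max problem

$$(\mathrm P)\qquad \min_{x\in\mathcal X}\ \max_{1\le i\le m} f_i(x),$$

in which $\mathcal X\subset\Re^n$ is nonempty, convex and compact, and $f_1,\dots,f_m:\mathcal X\to\Re$ are convex. Put $f:=(f_1,\dots,f_m)^T$. Let $S$ be the unit simplex in $\Re^m$, and let $\mathring S$ be the set of its points with positive coordinates. The dual of (P) is

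$$(\mathrm D)\qquad \max_{y\in S}h(y),\qquad\text{where}\quad h(y):=\min_{x\in\mathcal X}y^Tf(x).$$

As in Sturm and Zhang [6], we assume that for every $y\in S$ the minimum defining $h(y)$ is attained, and that an oracle returns a minimizer.

The method of [6] adds to $h$ a logarithmic barrier with weight $\mu>0$. It then takes normalized supergradient steps in the affine scaling of Dikin [3]. The main theorem of [6] says that, for vanishing and nonsummable step lengths, the upper limit of the barrier function along the iterates is its maximum. The proof first bounds the iterates away from the boundary. It then selects a best limit point, inscribes balls in level sets, and estimates distances to supporting hyperplanes. Finally, an induction traps the iterates near an auxiliary point, where a local distance recursion applies. Frenk, Sturm and Zhang [4] extended the method, with its barrier term, to general linear constraints. We have had access only to the abstract of [4], so our comparisons are with [6].

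We replace all of these steps by one inequality that is valid throughout $\mathring S$. It concerns the Bregman distance of the logarithmic barrier, also called the Itakura–Saito distance. Summing the changes of a Bregman distance is the standard way to analyze mirror descent; see Beck and Teboulle [2]. Alvarez, Bolte and Brahic [1] used such distances as Lyapunov functions for a class of flows that includes continuous affine scaling.

The closest argument known to us is that of Zimmert and Marinov [7, Section 4.1]. Their bandit algorithm LB-Prod takes unnormalized affine scaling steps on the simplex, with a fixed step parameter and bounded losses. They use the same distance, and the first step in the proof of our Lemma 1 is also the first step of their estimate. In our setting the supergradients need not be bounded near the boundary, and the step is divided by a norm that can be arbitrarily small. The idea that handles both points is to absorb the second order error into a small relative change of the reference point. A lower bound on the supergradients is then enough to control this change.

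We write $y^{(k)}$ for the $k$-th iterate, $Y$ for the diagonal matrix with diagonal $y$, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are coordinatewise.

Section 2 recalls the method, and Section 3 proves the theorem for every $\mu\ge0$. Section 4 returns to two questions raised in [6]. No result from the literature is used in the proofs.

## 2. The scaling supergradient method

Fix $\mu\ge0$ and let

$$h_\mu(y):=h(y)+\mu\sum_{i=1}^m\log y_i .$$

Here $h_0=h$, and $h_\mu=-\infty$ on $S\setminus\mathring S$ if $\mu>0$. Since $h$ is a minimum of linear functions, $h_\mu$ is concave and upper semicontinuous, and so it has a maximum on $S$. By concavity along a segment from a maximizer to $e/m$, this maximum equals the supremum over $\mathring S$.

The method starts from any $y^{(0)}\in\mathring S$ and uses step lengths with

$$0<t_k<1,\qquad \lim_{k\to\infty}t_k=0,\qquad \sum_{k=0}^\infty t_k=\infty. \tag{1}$$

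This includes the choice in [6], where $y^{(0)}=e/m$ and $t_k\le\frac12$.

We drop the index $k$ when discussing a single iteration. At $y=y^{(k)}$ the oracle returns $x=x^{(k)}$, and we put

$$g:=f(x)+\mu Y^{-1}e .$$

Because $h(z)\le z^Tf(x)$, $h(y)=y^Tf(x)$ and $\log u\le u-1$, we have the supergradient inequality

$$h_\mu(z)-h_\mu(y)\le g^T(z-y)\qquad\text{for all }z\in\mathring S. \tag{2}$$

The orthogonal projection of $Yg$ onto the kernel of $y^T$ is

$$p:=Y(g-\lambda e),\qquad\text{where}\quad \lambda:=\frac{y^TYg}{\|y\|^2}.$$

If $p=0$, then $g=\lambda e$, and (2) shows that $y$ maximizes $h_\mu$. The method then stays at $y$ and there is nothing to prove, so we assume that this never happens. The next iterate is

$$y^{(k+1)}:=y+tYd,\qquad\text{where}\quad d:=p/\|p\|.$$

It lies in $\mathring S$, since $y^Td=0$, $|d_i|\le1$ and $t<1$. With $\tau=\tau_k:=t/\|p\|$, the update reads

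$$y_i^{(k+1)}=y_i(1+td_i),\qquad td_i=\tau y_i(g_i-\lambda). \tag{3}$$

## 3. Convergence analysis

Each $f_i$ is bounded below, because its minimum is the value of $h$ at a vertex of $S$. Adding a common constant to all $f_i$ shifts $h_\mu$, $\lambda$ and every $g_i$ by that constant, and leaves $p$ and the iterates unchanged. We may therefore assume that $f\ge0$ on $\mathcal X$.

Put $M:=\max_S h+m\mu$. In every iteration we have $g\ge0$, and hence

$$\|Yg\|\le g^Ty=h(y)+m\mu\le M .$$

Since $p$ is a projection of $Yg$ and $\|y\|\ge1/\sqrt m$, it follows that

$$g^Ty\le M,\qquad 0\le\lambda\le\sqrt m\,M,\qquad \tau\ge t/M. \tag{4}$$

For a reference point $z\in\mathring S$, define

$$V(y):=\sum_{i=1}^m\Big(\frac{z_i}{y_i}-1-\log\frac{z_i}{y_i}\Big)\ \ge\ 0 ,$$

and let $C:=(1+2\sqrt m)M$.

**Lemma 1** *For every $z\in\mathring S$ and every $k$ with $t_k\le\frac12$,*

$$V(y^{(k+1)})\le V(y^{(k)})-\tau_k\Big[(1-t_k)\,(g^{(k)})^T(z-y^{(k)})-Ct_k\Big].$$

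PROOF.
Let $w_i:=z_i/(1+td_i)$, so that $z_i/y_i^{(k+1)}=w_i/y_i$ and $w_i-z_i=-td_iw_i$. By $\log(1+u)\le u$ and (3),

$$\begin{aligned}
V(y^{(k+1)})-V(y)&=\sum_{i=1}^m\Big(\frac{w_i-z_i}{y_i}+\log(1+td_i)\Big)\\
&\le\sum_{i=1}^m td_i\Big(1-\frac{w_i}{y_i}\Big)\\
&=-\tau\,(g-\lambda e)^T(w-y).
\end{aligned}$$

From $|d_i|\le1$ and $t\le\frac12$ we get $(1-t)z\le w\le(1+2t)z$. As $g\ge0$, $\lambda\ge0$ and $e^Tz=e^Ty=1$, this gives

$$\begin{aligned}
(g-\lambda e)^T(w-y)&\ge(1-t)\,g^Tz-g^Ty-2t\lambda\\
&=(1-t)\,g^T(z-y)-t\,(g^Ty+2\lambda).
\end{aligned}$$

By (4), $g^Ty+2\lambda\le C$.

□

Suppose now that $\limsup_k h_\mu(y^{(k)})<\max_S h_\mu$. Then there are $z\in\mathring S$ and $\delta>0$ such that $h_\mu(z)-h_\mu(y^{(k)})\ge2\delta$ for all large $k$. By (2) and $t_k\to0$, the bracket in Lemma 1 is at least $\delta$ for all large $k$. For these $k$, Lemma 1 and (4) give

$$V(y^{(k+1)})\le V(y^{(k)})-\frac{\delta}{M}\,t_k .$$

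Since $\sum_k t_k=\infty$, this contradicts $V\ge0$. We have proved the following result, which for $\mu>0$ contains Theorem 1 of [6].

**Theorem 1** *For every $\mu\ge0$, every $y^{(0)}\in\mathring S$ and all step lengths satisfying (1), the iterates of Section 2 satisfy*

$$\limsup_{k\to\infty}h_\mu(y^{(k)})=\max_{y\in S}h_\mu(y).$$

## 4. Concluding remarks

Two questions are left open at the end of [6]. One is whether the convergence result survives for $\mu=0$, where the bound in [6] on the distance to the boundary is lost. Theorem 1 shows that it does. In our proof the barrier term only adds a nonnegative vector to $g$ and the constant $m\mu$ to $g^Ty$, so it needs no separate treatment.

The other question is how to recover primal solutions. For the ordinary dual subgradient method this is done by averaging the oracle outputs; see Larsson, Patriksson and Strömberg [5]. Lemma 1 shows that the same device works here, provided that these outputs are recorded along the run. Define

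$$\sigma_k:=(1-t_k)\tau_k,\qquad \bar x^{(K)}:=\frac{\sum_{k=0}^K\sigma_kx^{(k)}}{\sum_{k=0}^K\sigma_k}\in\mathcal X .$$

**Corollary 1** *Let $\mu\ge0$. Assume (1), and assume that $t_k\le\frac12$ and $p^{(k)}\neq0$ for all $k$. Then*

$$\limsup_{K\to\infty}\ \max_{1\le i\le m}f_i(\bar x^{(K)})\le\max_{y\in S}h(y)+m\mu\le\inf_{x\in\mathcal X}\max_{1\le i\le m}f_i(x)+m\mu .$$

PROOF.
The second inequality holds because $y^Tf(x)\le\max_if_i(x)$ for $y\in S$. For the first we may again assume $f\ge0$. Fix $i$ and $z\in\mathring S$. From $g\ge f(x)\ge0$ and (4) we have $g^T(z-y)\ge z_if_i(x)-M$. Insert this in Lemma 1 and sum over $k\le K$. Using $V\ge0$, $\tau_k\le2\sigma_k$ and the convexity of $f_i$, we obtain

$$z_if_i(\bar x^{(K)})\le M+\frac{V(y^{(0)})+2C\sum_{k=0}^K\sigma_kt_k}{\sum_{k=0}^K\sigma_k}.$$

The fraction tends to zero, because $t_k\to0$ and $\sum_k\sigma_k\ge\sum_k t_k/(2M)=\infty$. Hence $\limsup_Kf_i(\bar x^{(K)})\le M/z_i$. Letting $z_i\to1$ completes the proof.

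□

If $p^{(k)}=0$ for some $k$, no averaging is needed. In that case $g=\lambda e$, so $f_i(x^{(k)})\le g_i=g^Ty=h(y^{(k)})+m\mu$ for every $i$.
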